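# A Short Proof of Flow Synchronization in Network-based Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

Nadarajah and Cire approximate the value function of a finite deterministic dynamic program using several networks. Each network groups states into disjoint nodes that cover the reachable states and respect transitions. Their main theorem identifies the dual of the resulting approximate linear program with a synchronized flow model, whose bound is valid and at least as tight as that of any single network. We prove this theorem from one identity, which shows that the synchronized model is the original one with duplicate columns removed. As in the original proof, flow is confined to states represented in every network, and we show by example that this convention cannot be dropped. The same viewpoint gives a short proof that their disaggregation method reaches an optimal solution, using at most as many iterations as there are reachable nonterminal states. We also recover their guarantees for the chordal relaxation.

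*Key words:* approximate linear programming, state aggregation, network flows, duplicate columns

## 1. Introduction

Many routing, scheduling, and selection problems ask for a longest path in the transition graph of a dynamic program. This graph is usually too large to build, so states are merged to obtain a smaller network and an optimistic bound. Different ways of merging retain different features of a problem, which makes it attractive to use several networks together.

Nadarajah and Cire (2017), henceforth NC, do so through an approximate linear program (ALP) with one indicator basis function for each node of each network. Their Theorem 1, on which the rest of their framework rests, states that the dual of this ALP is equivalent to a synchronized network linear program (S-NLP). It also places the value of S-NLP between the true optimum and the best single-network bound.

Their proof first treats one network and then extends the calculation to pruned versions of all the networks. In both cases it adds auxiliary variables, rewrites the outflow and inflow of each node separately, and eliminates the original variables. The rewriting takes four chains of identities between nested sums, with twenty steps in total.

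We read the constraint matrix by columns instead. The column of a state-action pair depends only on the action and on the nodes containing the state. Among identical columns only one of largest reward is needed, and keeping one for each action and tuple of nodes gives S-NLP. The resulting proof consists of one identity and four short checks. It needs no separate single-network case, pruned networks, induction, or duality, and it invokes no external result.

Our hypotheses are those of NC. We make explicit one convention on which their proof also relies: a state missing from some network carries no flow. The convention is vacuous when each network covers the state space, and without it the theorem is false (Example 1).

The reformulation also shortens the proof of their convergence result, Theorem 3. For completeness we prove their Theorem 2 on the chordal relaxation as well. Our theorem numbers match theirs.

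Earlier work is discussed in §2 and notation is fixed in §3. The network models and the main theorem appear in §4, the dynamic method in §5, and conclusions in §6. The appendix contains all proofs.

## 2. Literature Review

ALPs go back to Schweitzer and Seidmann (1985) and were analyzed by de Farias and Van Roy (2003). Park et al. (2011) study ALPs built from one partition of the state space, and Vossen and Zhang (2015) obtain exact reductions of ALPs in revenue management. A single network in our setting is a state-space relaxation in the sense of Christofides et al. (1981). NC credit Toriello et al. (2014) with a result analogous to their single-network reformulation.

The models, the algorithm, and the three theorems treated here are due to NC. A revised version of their work was published as Nadarajah and Cire (2020). We did not have access to its proofs, so our comparisons concern the preprint, which contains the only proof of the multiple-network theorem known to us.

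Our tools are standard. Removing duplicate columns is a presolve operation (Andersen and Andersen 1995) and a lossless case of variable aggregation (Zipkin 1980). Closest to our argument is the remark of de Lima et al. (2022) that aggregating nodes makes arcs of the same decision equivalent, so that they can be merged. Yarkony et al. (2026) sum flows over merged arcs as we do, and note that aggregated balance equations are sums of the original ones. Our contribution is the observation that this merging, applied to the rows of all networks at once, proves the synchronization theorem.

Refining an aggregated flow model until it certifies optimality is also well established (see, e.g., Clautiaux et al. 2017). Our convergence proof uses the textbook fact that, in a standard-form linear program, a feasible point supported within the support of an optimal point is optimal.

For the chordal relaxation, enumerating maximal cliques and reward thresholds is the idea of NC. We express it as a disjunctive formulation in the manner of Balas (1998) and recover solutions by the northwest corner rule. The abstract of Nadarajah and Cire (2020) already announces a clique-based extended formulation, and we claim no novelty for that part.

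## 3. Background Material

We describe the dynamic program in §3.1 and its approximation in §3.2.

### 3.1. Dynamic Programming Model

Let $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_N$, with $N\ge2$, be finite state sets. We regard them as disjoint, so that a state determines its stage. A state $s\in\mathcal S_n$ with $n<N$ has a finite action set $\mathcal X(s)$. Action $x\in\mathcal X(s)$ earns $r(s,x)$ and leads to $f(s,x)\in\mathcal S_{n+1}$. The notation $(s,x)$ always refers to such a pair.

A *path* is a sequence $(s_n,x_n)_{n=1}^{N-1}$ starting at the root $s_1$, with $s_{n+1}=f(s_n,x_n)$. Paths encode the feasible solutions of the underlying discrete problem. We assume that a path exists and write $V^*$ for the largest total reward of a path.

For a set $T\subseteq\mathcal S_n$ with $n<N$, define

$$\bar{\mathcal X}(T):=\bigcup_{s\in T}\mathcal X(s),\qquad \bar r(T,x):=\max\{r(s,x): s\in T,\ x\in\mathcal X(s)\}\quad\text{for }x\in\bar{\mathcal X}(T).$$

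### 3.2. Approximate Flow Model

The dual of an ALP maximizes $\sum r(s,x)\rho(s,x)$ over flows $\rho\ge0$. Each basis function $\phi$, taken to vanish on $\mathcal S_N$, contributes the constraint

$$\sum_{(s,x)}\big[\phi(s)-\phi(f(s,x))\big]\rho(s,x)=\phi(s_1).$$

Terminal states have no actions, so we attach no variables or balance equations to them. The index sets of NC formally include stage $N$. If this is read as a dummy terminal action of reward zero, the result is our model with one more stage, and everything below applies.

## 4. Network-based ALPs

We specify the basis functions in §4.1 and the single-network model in §4.2. The main theorem is stated in §4.3, and the chordal relaxation follows in §4.4.

### 4.1. Node Indicators as Basis Functions

For each $k\in\mathcal K:=\{1,\dots,K\}$ and each stage $n$, network $\mathcal B_k$ has a family $\mathcal U_{k,n}$ of nonempty subsets of $\mathcal S_n$, called *nodes*. We impose the conditions of NC throughout.

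**Assumption 1.** *For every $k$ and $n$:*

*(a) The nodes in $\mathcal U_{k,n}$ are pairwise disjoint.*

*(b) Every state of $\mathcal S_n$ reachable from $s_1$ lies in one of these nodes.*

*(c) If $n<N$, $u\in\mathcal U_{k,n}$, and $x\in\bar{\mathcal X}(u)$, then some node $\bar f_k(u,x)\in\mathcal U_{k,n+1}$ contains $f(s,x)$ for all $s\in u$ with $x\in\mathcal X(s)$.*

Let $\mathcal U_k:=\bigcup_{n<N}\mathcal U_{k,n}$ be the set of nonterminal nodes of $\mathcal B_k$. Let $\Omega$ be the set of states that lie in a node of every network. It contains all reachable states by (b) and is closed under transitions by (c). With node indicators as basis functions, the model of §3.2 becomes

$$\begin{aligned}\max_{\rho\ge0}\ &\sum_{(s,x):\,s\in\Omega}r(s,x)\rho(s,x)\\ \text{s.t.}\ &\sum_{(s,x):\,s\in\Omega}\big[\mathbb 1(s\in v)-\mathbb 1(f(s,x)\in v)\big]\rho(s,x)=\mathbb 1(s_1\in v),\qquad k\in\mathcal K,\ v\in\mathcal U_k.\end{aligned}\tag{AFLP}$$

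NC write a variable for every state-action pair and begin their proof by asserting that the variables outside $\Omega$ vanish. This has to be read as part of the model, because Assumption 1 does not imply it.

**Example 1.** Take $N=3$, $\mathcal S_2=\{p,q,w\}$, and one terminal state. Every nonterminal state has the single action $x$. It leads from $s_1$ to $p$ with reward 0, and from each stage-2 state to the terminal state with reward 1. The only stage-2 node of $\mathcal B_1$ is $\{p,q\}$, and that of $\mathcal B_2$ is $\{p,w\}$. Assumption 1 holds, and all the network models defined below have value 1. If $q$ and $w$ could carry flow in AFLP, then unit flows on $(s_1,x)$, $(q,x)$, and $(w,x)$ would be feasible and have value 2. ■

One can instead keep all the variables and add a constant basis function at each stage. We check in EC.1 that this yields exactly AFLP.

### 4.2. One Network

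The arcs of $\mathcal B_k$ are the pairs $(u,x)$ with $u\in\mathcal U_k$ and $x\in\bar{\mathcal X}(u)$. The incidence vector of an arc and the supply vector have entries

$$\boldsymbol a_k(u,x)_v:=\mathbb 1(u=v)-\mathbb 1(\bar f_k(u,x)=v),\qquad (\boldsymbol b_k)_v:=\mathbb 1(s_1\in v),\qquad v\in\mathcal U_k.$$

The bound from this network alone is the value of the longest path model

$$\overline V_k:=\max_{\lambda\ge0}\Big\{\sum_{(u,x)}\bar r(u,x)\lambda(u,x)\ :\ \sum_{(u,x)}\boldsymbol a_k(u,x)\lambda(u,x)=\boldsymbol b_k\Big\}.\tag{$\mathcal B_k$-NLP}$$

### 4.3. Synchronization of Several Networks

For a tuple $\ell=(\ell^1,\dots,\ell^K)\in\mathcal U_1\times\dots\times\mathcal U_K$, put $\mathcal S(\ell):=\ell^1\cap\dots\cap\ell^K$. The synchronized model has a variable for each pair $(\ell,x)$ with $\mathcal S(\ell)\ne\emptyset$ and $x\in\bar{\mathcal X}(\mathcal S(\ell))$. Its reward is $\bar r(\ell,x):=\bar r(\mathcal S(\ell),x)$. We fix a state $s^*(\ell,x)$ attaining this maximum, breaking ties arbitrarily. The model is

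$$\overline V:=\max_{\mu\ge0}\Big\{\sum_{(\ell,x)}\bar r(\ell,x)\mu(\ell,x)\ :\ \sum_{(\ell,x)}\boldsymbol a_k(\ell^k,x)\mu(\ell,x)=\boldsymbol b_k\ \text{ for all }k\in\mathcal K\Big\}.\tag{S-NLP}$$

This is the model of NC in vector notation, with the root equation repeated for each network. In their equation for node $v$ of $\mathcal B_k$, the left side lists once each variable with $\ell^k=v$, and the right side lists once each variable with $\bar f_k(\ell^k,x)=v$.

In all three models, adding the equations of one network over a stage shows that every nonterminal stage carries total flow one. The feasible sets are therefore compact.

**Theorem 1.** *Under Assumption 1, AFLP (with flows on $\Omega$) is equivalent to S-NLP: a feasible solution of either maps linearly to a feasible solution of the other with no smaller objective value. In particular, their optimal values agree and these maps preserve optimality. Moreover,*

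$$\min_{k\in\mathcal K}\overline V_k\ \ge\ \overline V\ \ge\ V^*.$$

The reason for the equivalence is that the constraints of AFLP cannot distinguish two states of $\mathcal S(\ell)$ taking the same action. In every network the two states share a node, and so do their successors. Only the objective can distinguish them, and it favors $s^*(\ell,x)$. The single-network reformulation, Proposition 1 of NC, is the case $K=1$.

### 4.4. Chordal Relaxation of S-NLP

For $n<N$, let $\mathcal G_n$ be the graph with a vertex $(k,u,x)$ for each stage-$n$ arc $(u,x)$ of each network $\mathcal B_k$. Vertices $(k,u,x)$ and $(k',u',x')$ are adjacent when $k\ne k'$, $x=x'$, and $u\cap u'\ne\emptyset$. Let $\tilde{\mathcal G}_n$ be any chordal graph obtained from $\mathcal G_n$ by adding edges.

The model RS-NLP has a variable for each pair $(\ell,x)$ such that $\{(k,\ell^k,x):k\in\mathcal K\}$ is a clique of some $\tilde{\mathcal G}_n$. Its constraints have the same form as those of S-NLP, and its rewards are $\tilde r(\ell,x):=\min_k\bar r(\ell^k,x)$. Let $\tilde V$ be its value, and let $M$ be the total number of arcs in the $K$ networks.

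**Theorem 2.** *Under Assumption 1:*

*(i) Given the networks, rational arc rewards, and the graphs $\tilde{\mathcal G}_n$, RS-NLP is solvable in time polynomial in $M$ and the encoding length of the rewards.*

*(ii) $\min_{k\in\mathcal K}\overline V_k\ge\tilde V\ge\overline V$.*

NC state (ii) with a maximum over $k$, although their argument also gives the minimum.

## 5. Dynamic Refinement

We recall the algorithm of NC in §5.1 and state its guarantee in §5.2.

### 5.1. Algorithm

Each iteration computes an optimal solution $\mu^*$ of the current S-NLP and runs IDENTIFY, which walks forward from $s_1$. At a nonterminal state $s$, it looks for a pair $(\ell,x)$ with

$$\mu^*(\ell,x)>0\quad\text{and}\quad s^*(\ell,x)=s.\tag{1}$$

If it finds one, it takes action $x$ and moves to $f(s,x)$. On reaching stage $N$, it returns the path it followed and the algorithm ends.

If no pair satisfies (1), we say that the walk *stalls* at $s$. The iteration then ends by choosing any network $\mathcal B_k$ and calling DISAGGREGATE, which isolates $s$ and, recursively, its predecessors. To describe the outcome, let $D$ be the set of states covered by $\mathcal B_k$ from which $s$ can be reached, including $s$ itself. Every node $u$ of $\mathcal B_k$ is replaced by the singletons of $u\cap D$ and, if it is nonempty, the set $u\setminus D$.

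### 5.2. Convergence

Let $\overline V^t$ be the value of S-NLP at iteration $t$, and let $\mathcal R$ be the set of reachable nonterminal states.

**Theorem 3.** *Start from any networks satisfying Assumption 1. Whatever choices the algorithm makes, it returns an optimal path at some iteration $m'\le|\mathcal R|$. The bounds satisfy $\overline V^1\ge\overline V^2\ge\dots\ge\overline V^m=V^*$ for some $m\le m'$.*

The proof works in AFLP, whose variables and objective stay fixed as the networks change. Splitting a node can only shrink the feasible set, and the walk cannot stall at a state that has already been isolated.

## 6. Conclusions

For networks satisfying Assumption 1, with flow confined to the states they all represent, synchronization amounts to deleting duplicate columns from the dual ALP. This gives a direct proof of the reformulation and bounds of NC. It also allows their dynamic method to be analyzed in a fixed variable space, where convergence follows by counting isolated states.

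# Appendix

## EC.1. Details on Unrepresented States

This section supports the remark after Example 1 and is not used in the proofs. Give every state-action pair a variable, and add the indicators of $\mathcal S_1,\dots,\mathcal S_{N-1}$ to the basis. The added equations say that each nonterminal stage carries total flow one.

Fix $k$, and let $c_n\le1$ be the flow leaving the stage-$n$ states covered by $\mathcal B_k$. For $n<N-1$, adding the equations of the nodes in $\mathcal U_{k,n+1}$ shows that $c_{n+1}$ equals the flow entering these nodes. This is at least $c_n$ by Assumption 1(c). Since $c_1=1$, every $c_n$ equals one. As $k$ was arbitrary, all flow outside $\Omega$ vanishes. The added equations are then redundant by §4.3, and AFLP remains.

## EC.2. Proofs

To *move* a flow $z\ge0$ along a map $g$ between index sets means to form $z'(e'):=\sum_{e:\,g(e)=e'}z(e)$. For any scalar or vector coefficients $c$, we then have $\sum_{e'}c(e')z'(e')=\sum_e c(g(e))z(e)$.

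**Proof of Theorem 1.** For a nonterminal $s\in\Omega$, let $\ell(s)$ be the tuple of nodes containing $s$. By Assumption 1(a) and (c), the only node of $\mathcal B_k$ containing $s$ is $\ell^k(s)$, and the only one containing $f(s,x)$ is $\bar f_k(\ell^k(s),x)$. Hence

$$\mathbb 1(s\in v)-\mathbb 1(f(s,x)\in v)=\boldsymbol a_k(\ell^k(s),x)_v,\qquad k\in\mathcal K,\ v\in\mathcal U_k.\tag{EC.1}$$

In words, the column of $(s,x)$ in AFLP equals the column of $(\ell(s),x)$ in S-NLP. The two models also have the same right-hand side.

*From AFLP to S-NLP.* Move a feasible $\rho$ along $(s,x)\mapsto(\ell(s),x)$. The result is feasible by (EC.1). Its objective is no smaller because $r(s,x)\le\bar r(\ell(s),x)$.

*From S-NLP to AFLP.* Move a feasible $\mu$ along $(\ell,x)\mapsto(s^*(\ell,x),x)$. The state $s^*(\ell,x)$ lies in $\Omega$ and has tuple $\ell$, so the result is feasible by (EC.1). The objective is unchanged by the choice of $s^*$.

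*The inequality $\overline V_k\ge\overline V$.* Move a feasible $\mu$ along $(\ell,x)\mapsto(\ell^k,x)$. The $k$-th block of constraints in S-NLP says that the result is feasible for $\mathcal B_k$-NLP. Its objective is no smaller because $\mathcal S(\ell)\subseteq\ell^k$.

*The inequality $\overline V\ge V^*$.* Put unit flow on the pairs of any path. Its states lie in $\Omega$ by Assumption 1(b). The left side of the AFLP equation for $v$ telescopes to $\mathbb 1(s_1\in v)-\mathbb 1(s_N\in v)$, and the last term is zero because $v$ is nonterminal. Thus every path is feasible for AFLP, whose value is $\overline V$. □

**Proof of Theorem 2.** (i) We use two published facts. A chordal graph on $p\ge1$ vertices has at most $p$ maximal cliques, and they can be listed in polynomial time (Gavril 1972). A rational linear program can be solved in time polynomial in its encoding length (Khachiyan 1979).

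For each maximal clique $C$ of each $\tilde{\mathcal G}_n$ and each vertex $(j,w,x)\in C$, create a *box* $i$ with

$$x_i:=x,\qquad\theta_i:=\bar r(w,x),\qquad Q_{ik}:=\{u:(k,u,x)\in C,\ \bar r(u,x)\ge\theta_i\}.$$

There are at most $M^2$ boxes. Every $\ell\in\prod_kQ_{ik}$ gives a variable $(\ell,x_i)$ of RS-NLP with reward at least $\theta_i$. Every variable arises in this way from a box whose $\theta_i$ equals its reward: extend its clique to a maximal one, and choose the vertex attaining the minimum in $\tilde r$. Consider the polynomial-size program

$$\max_{y,z\ge0}\Big\{\sum_i\theta_iz_i\ :\ \sum_{u\in Q_{ik}}y_{iku}=z_i\ \ \forall i,k;\quad\sum_i\sum_{u\in Q_{ik}}\boldsymbol a_k(u,x_i)y_{iku}=\boldsymbol b_k\ \ \forall k\Big\}.\tag{EC.2}$$

Given a feasible flow for RS-NLP, assign each variable to a box containing it whose $\theta_i$ equals its reward. Let $z_i$ be the flow assigned to box $i$, and let $y_{iku}$ be the part of that flow with $\ell^k=u$. This is feasible for (EC.2) and has the same objective.

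Conversely, take a feasible $(y,z)$ and start from the zero flow. While some $z_i>0$, choose for every $k$ a node $\ell^k$ with $y_{ik\ell^k}>0$, and let $\delta$ be the least of these $K$ entries. Add $\delta$ to the flow on $(\ell,x_i)$, and subtract it from these entries and from $z_i$. Each step preserves the first group of equations in (EC.2) and sets a positive entry of $y$ to zero. After polynomially many steps, $y$ and $z$ are exhausted.

The flow constructed is feasible for RS-NLP by the second group of equations for the initial $y$. Its objective is at least the initial $\sum_i\theta_iz_i$. Solving (EC.2) therefore solves RS-NLP.

(ii) Each variable of S-NLP is a variable of RS-NLP with the same column and no smaller reward, so $\tilde V\ge\overline V$. Moving a feasible flow of RS-NLP along $(\ell,x)\mapsto(\ell^k,x)$ gives a feasible flow of $\mathcal B_k$-NLP. Since $\tilde r(\ell,x)\le\bar r(\ell^k,x)$, we obtain $\overline V_k\ge\tilde V$. □

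**Proof of Theorem 3.** *The bounds do not increase.* DISAGGREGATE only splits nodes, so it preserves $\Omega$ and Assumption 1(a) and (b). Part (c) holds at a singleton because its successors remain covered. It holds at $u\setminus D$ because a covered state outside $D$ has no successor in $D$, so the successors under $x$ lie in $\bar f_k(u,x)\setminus D$. Theorem 1 thus applies at every iteration.

Each old node is a disjoint union of new nodes, so each old equation of AFLP is a sum of new equations. The variables and objective are unchanged, and therefore $\overline V^{t+1}\le\overline V^t$.

*The algorithm terminates.* Move $\mu^*$ to an optimal solution $\rho^*$ of AFLP as in the proof of Theorem 1. Condition (1) allows action $x$ at $s$ exactly when $\rho^*(s,x)>0$. Suppose that the walk is at a nonterminal state $s$ and that $\{s\}$ is a node of some network. The equation of this node reads

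$$\sum_{x\in\mathcal X(s)}\rho^*(s,x)=\mathbb 1(s=s_1)+\sum_{(s',x'):\,s'\in\Omega,\ f(s',x')=s}\rho^*(s',x').$$

The right side is positive, since $s$ is the root or was entered through a pair with positive flow. So the walk does not stall at $s$. A stall at $s$ makes $\{s\}$ a node permanently, and $\{s_1\}$ is a node from the start. There are consequently at most $|\mathcal R|-1$ stalls, and a path is returned at some iteration $m'\le|\mathcal R|$.

*The returned path is optimal.* Let $\chi$ be its unit flow and $R$ its reward. Both $\chi$ and $\rho^*$ are feasible for AFLP, and $\rho^*$ is positive wherever $\chi$ is. Hence $\rho^*+\varepsilon(\rho^*-\chi)$ is feasible for small $\varepsilon>0$. Its objective is $\overline V^{m'}+\varepsilon(\overline V^{m'}-R)$, so the optimality of $\rho^*$ gives $R\ge\overline V^{m'}$. Together with Theorem 1, this yields

$$V^*\ge R\ge\overline V^{m'}\ge V^*.$$

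The path is optimal and the last bound is exact. Take $m$ to be the first iteration with $\overline V^m=V^*$. □
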